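# Sharp asymptotics for the minimum resolution of multivariate polynomial approximation kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kirschner and de Klerk constructed non-negative kernels of total degree $r$ on $[-1,1]^n$ with squared resolution at most $\frac{\pi^2}{2}n^3/r^2$. We determine the minimum over all non-negative kernels asymptotically as $n\to\infty$, uniformly in $r$. When $r/n\to\infty$, the optimal constant is $0.3133\ldots$, in place of $\pi^2/2=4.93\ldots$. When $r$ is proportional to $n$, we also find the second term, and a kernel in closed form attains both terms. The lower bounds assume no sum-of-squares representation. For $n=2$ we solve the problem exactly.

## 1 Introduction

A standard way to approximate a continuous function $f$ on $\mathbf K=[-1,1]^n$ by polynomials is to integrate it against a non-negative polynomial kernel. Let $\mu$ be the product Chebyshev probability measure on $\mathbf K$, and let $T_\alpha$ be the product Chebyshev polynomials. By a *kernel of degree $r$* we mean a polynomial
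$$K(\mathbf x,\mathbf y)=\sum_{\alpha\in\mathbb N^n_r}2^{H(\alpha)}g_\alpha T_\alpha(\mathbf x)T_\alpha(\mathbf y),\qquad g_0=1,$$
that is non-negative on $\mathbf K\times\mathbf K$. Here $\mathbb N^n_r=\{\alpha\in\mathbb N^n:\sum_i\alpha_i\le r\}$, and $H(\alpha)$ counts the non-zero entries of $\alpha$. These are the properties P1–P3 of Kirschner and de Klerk [7].

The error of the approximation $\mathcal Kf=\int f(\mathbf y)K(\cdot,\mathbf y)\,d\mu(\mathbf y)$ is controlled by the *resolution* $\sigma(K)$, where
$$\sigma(K)^2=\iint\|\mathbf x-\mathbf y\|^2K(\mathbf x,\mathbf y)\,d\mu(\mathbf x)\,d\mu(\mathbf y).$$
We study $R(n,r)$, the minimum of $\sigma(K)^2$ over all kernels of degree $r$.

### Outline and contributions

Section 2 passes to trigonometric polynomials and reviews a univariate problem solved by Bessel functions. Section 3 contains the main new tool, an inequality for arbitrary non-negative trigonometric polynomials. It bounds $R(n,r)$ from below for all $n$ and $r$. In Section 4 we construct kernels that match this bound asymptotically, and in Section 5 we show that their second-order term is optimal too. Section 6 treats fixed dimensions and compares our kernels with those of [7].

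### 1.1 Prior and related work

Fejér's inequality gives $R(1,r)=1-\cos\frac{\pi}{r+2}$; see the survey [11]. For general $n$, Kirschner and de Klerk minimize the resolution by a semidefinite program (SDP), over sums of squared moduli of trigonometric polynomials with frequencies in $\mathbb N^n_r$. Their main result [7, Proposition 2] bounds its value $\sigma_r^2\ge R(n,r)$ by
$$\sigma_r^2\le n\Big(1-\cos\frac{n\pi}{r+n}\Big)\le\frac{\pi^2}{2}\frac{n^3}{r^2}\qquad(r\ge n).\tag{1}$$
They ask for solutions in closed form. They also study numerically a decoupled SDP, with frequencies in $\mathbb N^n_{r'}$ for $r'\ge r$. The bound (1) comes from products of univariate kernels, which are also used in the later works [6, 8].

Yudin [12] built non-negative kernels from first Dirichlet eigenfunctions. For fixed $n$ and $r\to\infty$, the relevant domain here is the cross-polytope. Górecki and Demkowicz-Dobrzański estimated the eigenvalues of the simplex [4] and the cross-polytope [5] in work on quantum phase estimation. In our normalization, with $r\to\infty$ first and $n$ large, their bounds place the best constant *for squares of polynomials of degree $r/2$* between $0.3133\ldots$ and $1/2$. The underlying univariate problem was solved with Bessel functions by Berry, Hall, Zwierz and Wiseman [1].

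Thus the constant $0.3133\ldots$ and the sequence in Section 2.2 are not new. We show that the constant is attained, and that it remains a lower bound for every non-negative kernel. The latter needs a different argument, because in several variables a non-negative polynomial need not be a sum of squares of half its degree.

### 1.2 Notation

Integrals over $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$ use the uniform probability measure. We write $|\alpha|=\sum_i|\alpha_i|$ and $V(\theta)=\sum_i(1-\cos\theta_i)$. The set $\mathcal P_{n,r}$ consists of the trigonometric polynomials $p\ge0$ on $\mathbb T^n$ with $\int p=1$ and frequencies in $\{|\alpha|\le r\}$. On $\mathbb T$, the operator $N$ is defined by $Ne^{\imath kt}=|k|e^{\imath kt}$.

The zeros of the Airy function $\mathrm{Ai}$ are $a_1=-2.3381\ldots>a_2>\cdots$, and the largest zero of $\mathrm{Ai}'$ is $a_1'=-1.0187\ldots$. For $\nu>0$, let $j_\nu$ and $j'_\nu$ be the first positive zeros of the Bessel function $J_\nu$ and of $J_\nu'$. Both are continuous and increasing in $\nu$. Moreover $j_\nu'<j_\nu$, $\nu(\nu+2)<(j'_\nu)^2<2\nu(\nu+1)$, and
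$$j_\nu-\nu\sim2^{-1/3}|a_1|\nu^{1/3},\qquad j'_\nu-\nu\sim2^{-1/3}|a_1'|\nu^{1/3}\qquad(\nu\to\infty).\tag{2}$$
See [10, Chapter XV] and [9, §10.21].

### 1.3 Main result

For $\tau>0$ define
$$\Phi(\tau)=\max_{\nu>0}\Big(1-\frac{\nu+\tau/2}{j'_\nu}\Big).\tag{3}$$
The maximizer is unique by Lemma 1. Given $n$ and $r$, let $\nu$ be the maximizer for $\tau=r/n$, and put
$$b=j'_\nu,\qquad w=\Big(\frac{2n\nu+r}{4}\Big)^{1/3},$$
$$q(\theta)=\sum_{\alpha\in\mathbb Z^n,\ |\alpha|\le r/2}\mathrm{Ai}\Big(a_1+\frac{r/2-|\alpha|}{w}\Big)\prod_{i=1}^nJ_{\nu+|\alpha_i|}(b)\;e^{\imath\alpha\cdot\theta}.\tag{4}$$
Let $K_{n,r}$ be the kernel whose coefficients $g_\alpha$ are the Fourier coefficients of $q^2/\int q^2$.

**Theorem 1.**

(i) *For all $n,r\ge1$ we have $R(n,r)\ge n\Phi(r/n)$.*

(ii) *Fix $\delta>0$. As $n\to\infty$, uniformly in $r\ge\delta n$,*
$$R(n,r)\le\sigma(K_{n,r})^2\le n\Phi(r/n)+(|a_1|+o(1))\frac wb=\big(1+O(n^{-2/3})\big)\,n\Phi(r/n).$$

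(iii) *If $n\to\infty$ and $r/n$ has a limit in $(0,\infty)$, then $w/b\asymp n^{1/3}$ and*
$$R(n,r)=n\Phi(r/n)+(|a_1|+o(1))\frac wb.$$

**Corollary 1.** *As $n\to\infty$ we have $R(n,r)\sim n\Phi(r/n)$, uniformly in $r\ge1$. If also $r/n\to\infty$, then*
$$R(n,r)\sim\kappa\,\frac{n^3}{r^2},\qquad\kappa=\frac{8|a_1'|^3}{27}=0.3133\ldots.$$

This improves the constant in (1) by a factor of about $15.75$, and no further improvement is possible. In this regime, even the exact solution of the SDP in [7] loses a factor greater than $3$ (Proposition 2).

## 2 Reduction to trigonometric polynomials

### 2.1 Kernels and densities

For a kernel $K$ of degree $r$, the polynomial $p(\theta)=K(\cos\theta,\mathbf 1)$ lies in $\mathcal P_{n,r}$, is even in each variable, and has Fourier coefficients $g_\alpha$. Conversely, each such $p$ gives a kernel through
$$K(\cos\theta,\cos\varphi)=2^{-n}\sum_{\varepsilon\in\{\pm1\}^n}p(\theta_1+\varepsilon_1\varphi_1,\dots,\theta_n+\varepsilon_n\varphi_n).$$
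By orthogonality, $\sigma(K)^2=\sum_i(1-g_{e_i})=\int Vp$. Averaging $p$ over sign changes preserves this integral, so
$$R(n,r)=\min_{p\in\mathcal P_{n,r}}\int Vp.\tag{5}$$

We also have $\mathcal Kf(\cos\varphi)=\int f(\cos(\varphi+\theta))p(\theta)\,d\theta$ and $\|\cos(\varphi+\theta)-\cos\varphi\|^2\le2V(\theta)$. Hence $\|\mathcal Kf-f\|_\infty\le\sqrt2\,\sigma(K)$ for $1$-Lipschitz $f$. For $K_{n,r}$, with $n\to\infty$ and $r/n\to\infty$, this bound is $(\sqrt{2\kappa}+o(1))\,n^{3/2}/r$, where $\sqrt{2\kappa}\approx0.792$.

### 2.2 A univariate problem

Fix $\nu>0$ and $b=j_\nu'$. As in [1], let $u_k=cJ_{\nu+|k|}(b)$ for $k\in\mathbb Z$, with $c>0$ chosen so that $\sum u_k^2=1$. All $u_k$ are positive because $b<j_{\nu+|k|}$. They decay faster than any exponential because $|J_\lambda(b)|\le(b/2)^\lambda/\Gamma(\lambda+1)$.

The Bessel recurrence, together with $J_\nu'(b)=0$ when $k=0$, gives
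$$\tfrac12(u_{k-1}+u_{k+1})=\frac{\nu+|k|}{b}\,u_k.\tag{6}$$
Whenever $\sum|k||v_k|^2<\infty$, we obtain the usual ground state identity
$$\sum_k\frac{\nu+|k|}{b}|v_k|^2-\mathrm{Re}\sum_kv_k\bar v_{k+1}=\frac12\sum_ku_ku_{k+1}\Big|\frac{v_{k+1}}{u_{k+1}}-\frac{v_k}{u_k}\Big|^2\tag{7}$$
by expanding the right side and using (6). Let $Z$ be the random variable $|k|$, where $k\in\mathbb Z$ is drawn with probability $u_k^2$.

**Lemma 1.** *The maximum in (3) is attained at a unique $\nu$, which depends continuously on $\tau$. For this $\nu$,*
$$\mathbb EZ=\tau/2,\qquad\sum_ku_ku_{k+1}=1-\Phi(\tau)\in(0,1).$$
*The function $\Phi$ is decreasing, $\Phi(0+)=1$, and $\tau^2\Phi(\tau)\to\kappa$ as $\tau\to\infty$. For $\tau\ge\delta$, with constants depending only on $\delta$,*
$$\Phi(\tau)\asymp\tau^{-2},\qquad b\asymp\tau^3,\qquad\operatorname{Var}Z\asymp\tau^2,\qquad\mathbb EZ^3=O(\tau^3).$$

*Proof.* For any $\nu$, put $\tau(\nu)=2\mathbb EZ$ and $D=1-\sum u_ku_{k+1}\in(0,1)$. Identity (7) with $v=u$ gives $1-D=(\nu+\tau(\nu)/2)/b$. So $\tau(\nu)<2b\to0$ as $\nu\to0$. By Cauchy–Schwarz,
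$$\max_ku_k^2\le\sum_k|u_{k+1}^2-u_k^2|\le2\sqrt{2D}.\tag{8}$$
As $\nu\to\infty$ we have $D\le1-\nu/b\to0$, so (8) forces $\tau(\nu)\to\infty$. By continuity, every $\tau>0$ equals some $\tau(\nu)$.

Apply (7) for another parameter $\tilde\nu$ to $v=u$. This gives $(\tilde\nu+\tau/2)/j'_{\tilde\nu}\ge1-D$. Equality requires the two Bessel sequences to coincide, and then $\tilde\nu=\nu$ by (6). Thus $\nu$ is the unique maximizer and $\Phi(\tau)=D$. The map $\nu\mapsto\tau(\nu)$ is therefore a continuous bijection of $(0,\infty)$, and its inverse is continuous. Monotonicity of $\Phi$ is clear, and $\Phi(0+)=1$ because $\nu/j'_\nu\to0$ as $\nu\to0$.

Put $\beta=2^{-1/3}|a_1'|$ and $y=\tau(j'_\nu)^{-1/3}$. By (2), the expression maximized in (3) equals
$$\tau^{-2}\big((\beta+o(1))y^2-y^3/2\big)\qquad(\nu\to\infty).$$
As $\tau\to\infty$, the maximizer therefore satisfies $y\to4\beta/3$, and $\tau^2\Phi(\tau)\to16\beta^3/27=\kappa$.

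By continuity, it suffices to prove the last four estimates for large $\tau$. Those for $\Phi$ and $b$ were just shown. By (8), the atoms of $Z$ have mass $O(1/\tau)$, so $\operatorname{Var}Z$ is at least a constant times $\tau^2$. Finally, (7) with $v_k=|k|u_k$ gives
$$\mathbb EZ^3\le(b-\nu)\,\mathbb EZ^2+b/2.$$
Since $b-\nu=b\Phi+\tau/2=O(\tau)$ and $\mathbb EZ^2\le(\mathbb EZ^3)^{2/3}$, we get $\mathbb EZ^3=O(\tau^3)$. This also bounds the variance from above. ∎

**Lemma 2.** *The function $\psi(t)=\sum_ku_ke^{\imath kt}$ is strictly positive and spans the null space of $L=N+\nu-b\cos t$.*

*Proof.* Equation (6) says that $L\psi=0$. The quadratic form of $L$ is $b$ times (7), so it is non-negative and vanishes only on multiples of $\psi$. For $v(t)=\sum v_ke^{\imath kt}$ we have
$$\sum_k|k||v_k|^2=\iint\frac{|v(s)-v(t)|^2}{|e^{\imath s}-e^{\imath t}|^2}\,ds\,dt.$$
Hence replacing $\psi$ by $|\psi|$ does not increase the form, and $|\psi|$ is a multiple of $\psi$. Since $u_0>0$, we conclude that $\psi\ge0$. At a zero $s$ of $\psi$ we would have
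$$0=N\psi(s)=\int\frac{2\psi(s)-\psi(s+t)-\psi(s-t)}{|1-e^{\imath t}|^2}\,dt<0,$$
which is impossible. ∎

## 3 A lower bound for all non-negative kernels

Call $\phi(t)=\sum c_ke^{\imath kt}$ *admissible* if $\phi>0$ on $\mathbb T$ and the $c_k$ decay faster than any exponential. For $z\in\mathbb C$ put
$$\phi_z(t)=\sum_kc_kz^{|k|}e^{\imath kt},\qquad A_\phi=\frac{N\phi}{\phi}.$$
We test $p$ against products of the functions $\phi_{1/z}/\phi_z$, which have modulus one when $|z|=1$.

**Proposition 1.** *Let $p\in\mathcal P_{n,r}$ and let $\phi$ be admissible. Then*
$$G(z)=z^r\int p(\theta)\prod_{i=1}^n\frac{\phi_{1/z}(\theta_i)}{\phi_z(\theta_i)}\,d\theta$$
*satisfies $|G(z)|\le1$ for $0<|z|\le1$. In particular,*
$$\int p(\theta)\sum_{i=1}^nA_\phi(\theta_i)\,d\theta\le\frac r2.\tag{9}$$

*Proof.* Since $\phi$ is real, $\overline{\phi_z}=\phi_{\bar z}$. For $z=\rho e^{\imath s}$ with $0\le\rho\le1$, this gives
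$$\mathrm{Re}\,\phi_z(t)=\tfrac12\big(\phi_\rho(t+s)+\phi_\rho(t-s)\big)\ge\min\phi>0,$$
because $\phi_\rho$ is a Poisson mean of $\phi$. So the Taylor series $1/\phi_z(t)=\sum_{m\ge0}z^mh_m(t)$ converges uniformly in $t$ on a disc of radius greater than $1$. Its coefficients satisfy $h_0=1/c_0$ and
$$c_0h_m=-\sum_{j=1}^m(c_je^{\imath jt}+c_{-j}e^{-\imath jt})h_{m-j}.$$
By induction, $h_m$ is a trigonometric polynomial of degree at most $m$.

Consequently $\phi_{1/z}/\phi_z$ is an absolutely convergent sum of multiples of $z^{m-|j|}e^{\imath(j+l)t}$ with $|l|\le m$. In each term,
$$m-|j|\ge|l|-|j|\ge-|j+l|.$$
Thus the $k$-th Fourier coefficient $\gamma_k(z)$ of $\phi_{1/z}/\phi_z$ has a pole of order at most $|k|$ at $z=0$. It has no other singularity in the closed unit disc. It follows that
$$G(z)=z^r\sum_{|\alpha|\le r}\hat p(\alpha)\prod_i\gamma_{-\alpha_i}(z)$$
extends holomorphically to a neighbourhood of that disc.

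For $|z|=1$ we have $\phi_{1/z}=\overline{\phi_z}$, so $|G(z)|\le\int|p|=1$. The maximum principle gives the first claim. Since $G(1)=1$, the derivative of the real function $G(e^{-s})$ at $s=0$ is at most zero. This is (9). ∎

*Proof of Theorem 1(i).* Take $\nu$ as in Section 1.3. By Lemma 2, $\psi$ is admissible and $A_\psi=b\cos t-\nu$. Hence
$$r-2\sum_iA_\psi(\theta_i)=2b\big(V(\theta)-n\Phi(r/n)\big).\tag{10}$$
Now apply (9) and (5). ∎

## 4 Constructing asymptotically optimal kernels

*Proof of Theorem 1(ii).* Write $\tau=r/n$ and $\Phi=\Phi(\tau)$. By Lemma 1,
$$w^3=\tfrac12nb(1-\Phi)\asymp n\tau^3,\qquad w/b\asymp n^{1/3}\tau^{-2}\asymp n^{1/3}\Phi.\tag{11}$$
Let $\eta(y)=\mathrm{Ai}(a_1+y)$ for $y\ge0$, and $\eta(y)=0$ for $y<0$. Airy's equation and integration by parts give
$$\int_0^\infty(\eta'^2+y\eta^2)\,dy=|a_1|\int_0^\infty\eta^2\,dy.\tag{12}$$

Put $\chi(s)=\eta((r/2-s)/w)$. After rescaling, the polynomial (4) has coefficients $\chi(|\alpha|)\prod_iu_{\alpha_i}$. It is non-zero, real and even in each variable, and $q^2/\int q^2\in\mathcal P_{n,r}$.

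Let $Z_1,\dots,Z_n$ be independent copies of $Z$, and set
$$S=\sum_iZ_i,\qquad S'=S-Z_1,\qquad U=(r/2-S)/w.$$
Then $\mathbb EU=0$ and $\int q^2=\mathbb E\,\eta(U)^2$. Apply (7) to the coefficients of $q$ along every lattice line parallel to a coordinate axis, and add the results. Using $n\Phi=n-(n\nu+r/2)/b$, we get
$$\int(V-n\Phi)q^2=\frac wb\,\mathbb E\big[U\eta(U)^2\big]+\frac n2\sum_ku_ku_{k+1}\,\mathbb E\big[(\chi(S'+|k+1|)-\chi(S'+|k|))^2\big].$$
Let $h_w(y)=w^2(\eta(y)-\eta(y-1/w))^2$. Since $\frac n2\sum u_ku_{k+1}=w^3/b$, it follows that
$$\int(V-n\Phi)q^2\le\frac wb\Big(\mathbb E\big[U\eta(U)^2\big]+\sup_{c\in\mathbb R}\mathbb E\,h_w(c-S'/w)\Big).\tag{13}$$
The function $h_w$ is the square of an average of translates of $\eta'$. So $\int h_w\le\int\eta'^2$, and the total variation of $h_w$ is bounded independently of $w$.

Put $\gamma=w/\sqrt{2\pi n\operatorname{Var}Z}\asymp n^{-1/6}$. By Lemma 1 and the Berry–Esseen theorem [3, §XVI.5], the distribution functions of $S$ and $S'$ are within $O(n^{-1/2})$ of the normal ones with the same means and variances. This holds uniformly in $\tau\ge\delta$. Passing to these normal variables therefore changes each expectation in (13), and also $\mathbb E\,\eta(U)^2$, by $O(n^{-1/2})=o(\gamma)$.

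After this replacement, $U$ has density $\gamma e^{-\pi\gamma^2y^2}$, and $c-S'/w$ has density at most $(1+o(1))\gamma$. Hence
$$\gamma^{-1}\mathbb E\,\eta(U)^2\to\int\eta^2,\qquad\gamma^{-1}\mathbb E\big[U\eta(U)^2\big]\to\int y\eta^2,$$
and the supremum in (13) is at most $\gamma(\int\eta'^2+o(1))$. Dividing (13) by $\int q^2$ and using (11) and (12) finishes the proof. ∎

*Proof of Corollary 1.* For $r\ge\delta n$, use parts (i) and (ii). For $r<\delta n$, part (i) and the constant kernel give $n\Phi(\delta)\le n\Phi(r/n)\le R(n,r)\le n$. Since $\Phi(0+)=1$, letting $\delta\to0$ proves the first claim. The second follows from Lemma 1. ∎

## 5 Optimality of the second term

We now use Proposition 1 at complex points within $O(n^{-1/3})$ of $z=1$. In the limit this leads to the following problem on the real line.

### 5.1 An extremal problem for Laplace transforms

**Lemma 3.** *Let $Y$ be an integrable real random variable. Suppose that for every $\zeta$ with $\mathrm{Re}\,\zeta\ge0$, the expectation $\mathbb Ee^{-\zeta Y}$ exists and $|\mathbb Ee^{-\zeta Y}|\le|e^{\zeta^3/12}|$. Then $\mathbb EY\ge|a_1|$.*

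*Proof.* We derive a quadrature formula whose nodes are the zeros of $\mathrm{Ai}$.

*Smoothing.* The function $h_0(\zeta)=e^{-\zeta^3/12}\mathbb Ee^{-\zeta Y}$ is holomorphic for $\mathrm{Re}\,\zeta>0$, continuous up to the boundary, and bounded by $1$. On the boundary, $|\frac d{dt}h_0(\imath t)|\le\mathbb E|Y|+t^2/4$. Apply the maximum principle for bounded holomorphic functions on a half-plane to
$$\frac{h_0(\zeta+\imath s)-h_0(\zeta)}{s(1+\zeta)^2},\qquad0<s\le1,$$
and let $s\to0$. This gives $|h_0'(\zeta)|\le C|1+\zeta|^2$.

Fix $\varepsilon>0$. Let $X=-Y-\varepsilon E$, where $E$ is a sum of six independent standard exponential variables, independent of $Y$. Then $X$ has a continuous density $f$, and
$$\mathbb Ee^{\zeta X}=e^{\zeta^3/12}h_0(\zeta)(1+\varepsilon\zeta)^{-6}.$$
Put $F(x)=(x-a_1)f(x)$. Differentiating in $\zeta$ shows that
$$\int_{\mathbb R}F(x)e^{\zeta x}dx=e^{\zeta^3/12}h(\zeta),\qquad|h(\zeta)|\le C(1+|\zeta|)^{-4}\qquad(\mathrm{Re}\,\zeta>0),$$
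where constants may now depend on $\varepsilon$.

*Growth of $F$.* By Fourier inversion, for every $c>0$,
$$F(x)=\frac1{2\pi\imath}\int_{\mathrm{Re}\,\zeta=c}e^{\zeta^3/12-\zeta x}h(\zeta)\,d\zeta.$$
The integrand has Gaussian decay, so this formula extends $F$ to an entire function.

For $x\notin(-\infty,0]$, choose $c=2\,\mathrm{Re}\sqrt x$ and write $\zeta=2\sqrt x+\imath t$. The exponent then has real part $-\frac43\mathrm{Re}\,x^{3/2}-ct^2/4$. Splitting the integral at $|t|=|x|^{1/2}$ gives
$$\big|F(x)e^{\frac43x^{3/2}}\big|\le C\big(|x|^{-3/2}+e^{-c|x|/4}\big).\tag{14}$$
The integral of the right side over the circle $|x|=\rho$, with respect to arc length, is $O(\rho^{-1/2})$.

*Quadrature.* Let $\rho\to\infty$ through values with $\frac23\rho^{3/2}\in\frac\pi4+\pi\mathbb N$. These circles pass asymptotically midway between the zeros of $\mathrm{Ai}$. On them, the standard expansions [9, §§9.2, 9.7] give
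$$|\mathrm{Ai}(x)|\ge C^{-1}\rho^{-1/4}\big|e^{-\frac23x^{3/2}}\big|.$$
For $\pm\mathrm{Im}\,x>0$ they also give
$$|\mathrm{Bi}(x)\mp\imath\mathrm{Ai}(x)|=2\big|\mathrm{Ai}(xe^{\mp2\pi\imath/3})\big|\le C\rho^{-1/4}\big|e^{\frac23x^{3/2}}\big|.$$
Thus $\mathrm{Bi}/\mathrm{Ai}=\pm\imath+O(|e^{\frac43x^{3/2}}|)$ on the upper and lower semicircle, respectively. By (14) and Cauchy's theorem,
$$\oint_{|x|=\rho}F\,\frac{\mathrm{Bi}}{\mathrm{Ai}}\,dx=-2\imath\int_{-\rho}^\rho F\,dx+o(1).$$
The Wronskian $\mathrm{Ai}\,\mathrm{Bi}'-\mathrm{Ai}'\,\mathrm{Bi}=1/\pi$ shows that the residue at $a_k$ is $-F(a_k)/(\pi\mathrm{Ai}'(a_k)^2)$. Therefore
$$\int_{\mathbb R}F\,dx=\sum_{k\ge1}\frac{(a_k-a_1)f(a_k)}{\mathrm{Ai}'(a_k)^2}\le0.$$
The left side equals $|a_1|-\mathbb EY-6\varepsilon$. Let $\varepsilon\to0$. ∎

### 5.2 Proof of Theorem 1(iii)

Let $r/n\to\tau^*\in(0,\infty)$. Draw $\theta$ from a density that is optimal in (5), and put
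$$Y_n=\frac bw\big(V(\theta)-n\Phi(r/n)\big).$$
By part (ii), $\limsup\mathbb EY_n\le|a_1|$. We must show that $\liminf\mathbb EY_n\ge|a_1|$.

A star will mark objects belonging to $\tau^*$. By Lemma 1 and the bound on $J_\lambda$, we have $\psi_z(t)\to\psi^*_z(t)$ uniformly for $t\in\mathbb T$ and bounded $z$. Also $w\asymp n^{1/3}$ by (11).

For admissible $\phi$ and small complex $s$, Taylor's formula gives
$$\log\frac{\phi_{e^s}}{\phi_{e^{-s}}}=2sA_\phi+\frac{s^3}3B_\phi+O(|s|^5),\qquad B_\phi=\frac{N^3\phi}\phi-3\frac{N^2\phi\,N\phi}{\phi^2}+2A_\phi^3.\tag{15}$$
For $\phi=\psi$ this is uniform in $n$. Write $[h]=\frac1n\sum_ih(\theta_i)$. For small $s>0$, Proposition 1 at $z=e^{-s}$ yields
$$\mathbb E\exp\big(s(2n[A_\phi]-r)\big)\le\exp(C_\phi ns^3).\tag{16}$$

*Step 1: a limit variable.* Take $\phi=\psi$ and $s=\zeta/(2w)$. By (10) and (16), $\mathbb Ee^{-\zeta Y_n}=O(1)$ for each fixed $\zeta>0$. So the negative parts of the $Y_n$ are uniformly integrable, as are the variables $e^{-\zeta Y_n}$ for each fixed $\zeta$ with $\mathrm{Re}\,\zeta\ge0$.

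Since $\mathbb EY_n$ is bounded above, $\mathbb E|Y_n|$ is bounded. Pass to a subsequence along which $\mathbb EY_n$ tends to its lower limit and $Y_n\to Y$ in distribution. Then $Y$ is integrable and $\mathbb EY\le\liminf\mathbb EY_n$.

*Step 2: a law of large numbers.* Let $o_P(1)$ denote a term tending to zero in probability. For fixed admissible $\phi$, inequality (16) with $s=n^{-1/3}$ gives
$$2[A_\phi]\le\tau^*+o_P(1).$$
By (10) and Step 1, $2[A_{\psi^*}]=\tau^*+o_P(1)$.

Take $\phi=\psi^*+\varepsilon\xi$, where $\xi$ is a real trigonometric polynomial and $\varepsilon$ is small, of either sign. Then
$$A_\phi-A_{\psi^*}=\varepsilon\,\frac{L^*\xi}{\psi^*}+O(\varepsilon^2).$$
Letting first $n\to\infty$ and then $\varepsilon\to0$, we find that $[L^*\xi/\psi^*]=o_P(1)$. Approximation by Fourier partial sums extends this to all smooth real $\xi$.

The operator $L^*$ is a bounded symmetric perturbation of $N$, so it is self-adjoint with compact resolvent. Put $\bar B=\int B_{\psi^*}(\psi^*)^2$. By Lemma 2 and the Fredholm alternative, the equation $L^*\xi=(B_{\psi^*}-\bar B)\psi^*$ has a real solution. This solution is smooth, because the equation shows that $N\xi$ has the same Sobolev regularity as $\xi$. Since $B_\psi\to B_{\psi^*}$ uniformly, we obtain
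$$[B_\psi]=\int B_\psi\psi^2+o_P(1).$$
Self-adjointness of $N$ and identity (7) with $v_k=|k|u_k$ evaluate the integral:
$$\int B_\psi\psi^2=-2\langle N\psi,LN\psi\rangle=-b\sum_ku_ku_{k+1}=-\frac{2w^3}n.$$

*Step 3: passing to the limit.* Fix $\zeta$ with $\mathrm{Re}\,\zeta\ge0$. Use Proposition 1 with $\phi=\psi$ and $z=e^{-\zeta/(2w)}$. By (10) and (15),
$$\Big|\mathbb E\exp\Big(-\zeta Y_n+\frac{n\zeta^3}{24w^3}[B_\psi]+O(n^{-2/3})\Big)\Big|\le1.$$
The middle term is uniformly bounded and, by Step 2, tends to $-\zeta^3/12$ in probability. Uniform integrability gives $|e^{-\zeta^3/12}\mathbb Ee^{-\zeta Y}|\le1$. Lemma 3 now shows that $\liminf\mathbb EY_n\ge\mathbb EY\ge|a_1|$. ∎

## 6 Comparison to the semidefinite programming kernels

### 6.1 High dimensions

After a shift of frequencies, $K_{n,r}$ is feasible for the decoupled SDP of [7] with $r'=(n+1)\lfloor r/2\rfloor$ or larger. The next result shows that some decoupling is necessary. It is a discrete form of the simplex estimate in [4].

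**Proposition 2.** *As $r/n\to\infty$, the SDP value in (1) satisfies*
$$\sigma_r^2\ge\Big(\frac{2|a_1|^3}{27}-o(1)\Big)\frac{n^3}{r^2},\qquad\frac{2|a_1|^3}{27}=0.9468\ldots>3\kappa.$$

*Proof.* The sequence $J_{\nu+1+k}(j_\nu)$ vanishes at $k=-1$ and is positive for $k\ge0$. As in (7), its recurrence gives
$$\mathrm{Re}\sum_{k\ge0}v_k\bar v_{k+1}\le\sum_{k\ge0}\frac{\nu+1+k}{j_\nu}|v_k|^2.$$
Apply this in each coordinate to each square in a feasible solution. Since all frequencies lie in $\mathbb N^n_r$, we get
$$\sigma_r^2\ge n\Big(1-\frac{\nu+1+r/n}{j_\nu}\Big).$$
Now optimize over $\nu$ as in Lemma 1, with $\beta=2^{-1/3}|a_1|$ and $\tau=2+2r/n$. ∎

### 6.2 Fixed dimensions

A simpler kernel improves on (1) without any passage to a limit.

**Proposition 3.** *If $r\ge n$ and $r-n$ is even, then*
$$R(n,r)\le\frac{n(n+1)(n+2)}{(r+2)(r+n+2)}.$$
*Used with degree $r$ or $r-1$, this is strictly smaller than the bound (1) for all $r\ge n\ge2$.*

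*Proof.* Write $r=n+2m$ and take $p$ proportional to $|Q|^2$, where
$$Q(\theta)=\sum_{\alpha\in(\mathbb Z+1/2)^n}\max(r/2+1-|\alpha|,0)\,e^{\imath\alpha\cdot\theta}.$$
There are $2^n\binom{s+n-1}{n-1}$ points with $|\alpha|=n/2+s$, and each has $n$ neighbours on the next level. The integral $\int V|Q|^2$ is half the sum of the squared differences of neighbouring coefficients. Therefore
$$\int V|Q|^2=2^{n-1}n\binom{m+n}n,\qquad\int|Q|^2=2^n\left[\binom{m+n+2}{n+2}+\binom{m+n+1}{n+2}\right].$$
The quotient is the stated bound. For either parity and $r\ge n\ge2$, we then have
$$R(n,r)\le\frac{n(n+1)(n+2)}{(r+1)(r+n+1)}<\frac{4n^3}{(r+n)^2}\le n\Big(1-\cos\frac{n\pi}{r+n}\Big).$$
Here we used $\frac{r+n}{r+1}\le\frac{2n}{n+1}$ and $1-\cos x\ge4x^2/\pi^2$ on $[0,\pi/2]$. ∎

For $(n,r)=(3,9)$ and $(4,12)$ the bound is about $0.3896$ and $0.4762$. The SDP values computed in [7] are $0.4692$ and $0.5917$.

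For $n=2$, it was observed numerically in [7] that the decoupled SDP stabilizes at $r'=r+\lfloor(r-1)/2\rfloor$. We prove this and give the solution in closed form.

**Proposition 4.** *For all $r\ge1$ we have $R(2,r)=2\sin^2\frac\pi{r+2}$. The decoupled SDP attains this value whenever $r'\ge r+\lfloor(r-1)/2\rfloor$.*

*Proof.* Put $c=\cos\frac\pi{r+2}$. Fejér's inequality [2] states that $\int P(s)(c\pm\cos s)\,ds\ge0$ for every trigonometric polynomial $P\ge0$ of degree at most $r$.

Substitute $\theta=(s+t,s-t)$, which preserves the measure. Then any $p\in\mathcal P_{2,r}$ has degree at most $r$ in each of $s$ and $t$. Moreover $V=2-2\cos s\cos t$, so
$$V-2(1-c^2)=(c-\cos s)(c+\cos t)+(c+\cos s)(c-\cos t).$$
Applying Fejér's inequality first in $s$ and then in $t$ gives $\int Vp\ge2(1-c^2)$.

For the converse, let $d_j=\sin\frac{(j+1)\pi}{r+2}$ and
$$Q=\sum_{0\le j,l\le r,\ j+l\text{ odd}}d_jd_l\,e^{\imath(js+lt)}.$$
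We have $d_{j-1}+d_{j+1}=2cd_j$ and $d_{-1}=d_{r+1}=0$. Multiplication by $\cos s\cos t$ preserves the parity of $j+l$, so $\int|Q|^2\cos s\cos t=c^2\int|Q|^2$.

Let $m$ be the largest odd integer not exceeding $r$. Up to a factor of modulus one, $Q$ is a trigonometric polynomial in $\theta$ with frequencies
$$\Big(\frac{j+l-1}2,\frac{j-l+m}2\Big)\in\mathbb N^2_{r+\lfloor(r-1)/2\rfloor}.$$
Finally, $|Q|^2$ has total degree at most $r$ in $\theta$. It is even in each $\theta_i$, because it is invariant under $(s,t)\mapsto(t,s)$ and $(s,t)\mapsto(-s,-t)$. So $|Q|^2/\int|Q|^2$ is feasible and attains the lower bound. ∎

## 7 Concluding remarks

Theorem 1 gives the leading term of the minimum resolution in high dimension for every degree, and the second term when the degree is proportional to the dimension. Two questions remain open. When $r/n\to\infty$, we have proved the second term only as an upper bound. For fixed $n\ge3$, we do not know the exact value of $R(n,r)$, or its sharp asymptotic constant as $r\to\infty$.
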